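# Bayesian-Bootstrap U-Calibration by the Product Rule

Claude

*Autonomous unpublished manuscript*

## Abstract

The Bayesian-bootstrap forecaster predicts a Dirichlet sample whose parameters are the past outcome counts. Dewasurendra (2026a) proved that its expected regret is at most $6\sum_i\sqrt{n_i}$ for every proper loss in $[-1,1]$, where $n_1,\dots,n_K$ are the counts after $T$ rounds. We give a shorter proof of the stronger bound

$$2\sum_{i=1}^K\sqrt{n_i}\le 2\sqrt{\min\{K,T\}T}.$$

Before normalization, a forecast is a vector of independent gamma variables. A repeated outcome changes the density of one coordinate from $g+g'$ to $g$. The product rule then bounds the cost of that round by $\int|g'|=2\max g$, and Stirling's inequality finishes the proof. The argument needs no be-the-leader lemma, size bias, Dirichlet density, or variance calculation. The constant $2$ is the best possible for this forecaster.

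## 1 Introduction

A forecaster who publishes probabilities rarely knows how they will be scored. U-calibration, introduced by Kleinberg et al. (2023), therefore requires the same forecasts to have small regret under all bounded proper losses. Luo et al. (2024) showed that the best worst-case expected regret with $K$ outcomes and $T\ge 12K$ rounds has order $\sqrt{KT}$. Frongillo et al. (2026a) added logarithmic regret for smooth losses, at the price of a larger power of $K$ in the worst case.

Dewasurendra (2026a,b) obtained both rates with the Bayesian bootstrap of Rubin (1981) and gave two proofs of the worst-case bound. Each introduces a forecaster that sees the current outcome in advance. One lemma compares that forecaster with the best fixed prediction. Another compares it with the real forecaster through the total variation between Dirichlet laws.

We replace both lemmas with one calculation on the half-line. An observation moves every coordinate of a Dirichlet vector, but it moves only one coordinate of the underlying gamma vector. Along that coordinate, the loss of the forecast is the derivative of the Bayes risk, and the change in the gamma density is also a derivative. The product rule combines these two facts.

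**Contributions.** We prove the main theorem of Dewasurendra (2026a, Theorem 1) in full, including discontinuous losses, unobserved classes, and adaptive adversaries. The proof consists of Lemma 4 and a telescoping sum. It lowers the constant from $6$ to $2$, and an example shows that no smaller constant holds for all $K$ and $T$.

**Scope.** As in the original theorem, the loss is fixed before the expectation is taken. We include the smooth-loss guarantee for completeness, with its existing proof. The minimax lower bound is a separate result that we do not revisit.

## 2 Setting and Prior Proofs

Write $\Delta_K$ for the probability simplex on $[K]=\{1,\dots,K\}$, with vertices $e_1,\dots,e_K$. Round $t$ consists of a forecast $P_t\in\Delta_K$ and an outcome $y_t\in[K]$. The counts are $c_t=\sum_{s\le t}e_{y_s}$, so $c_0=0$. Put $n_i=c_{T,i}$, and let $m$ be the number of nonzero $n_i$.

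Losses are measurable maps $\ell:\Delta_K\times[K]\to[-1,1]$. We call $\ell$ *proper* when each $q\in\Delta_K$ minimizes $p\mapsto\sum_iq_i\ell(p,i)$. The expected regret is

$$\mathrm{Reg}_\ell(T)=\mathbb E\left[\sum_{t=1}^T\ell(P_t,y_t)-\min_{p\in\Delta_K}\sum_{t=1}^T\ell(p,y_t)\right].$$

A *nonanticipating* adversary may choose $y_t$ using all earlier rounds, but independently of the fresh randomness that generates $P_t$.

A differentiable loss is *$\beta$-smooth* when

$$\ell(p,i)\le\ell(q,i)+\langle\nabla\ell(q,i),p-q\rangle+\frac\beta2\|p-q\|_2^2\qquad\text{for all }p,q,i. \tag{1}$$

We write $\mathrm{Reg}^{\mathrm{FTL}}_\ell(T)$ for the regret of follow-the-leader, whose forecasts are $Q_1=P_1$ and $Q_{t+1}=c_t/t$.

Table 1 lists the ingredients of the earlier proofs. The closest to ours is that of Dewasurendra (2026b). Our potential is the one used there, written in gamma variables, and our final comparison with the best fixed forecast is the same. The simplification lies in the one-round estimate, where nearly all the work of that proof is done.

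Table 1: Analyses of the Bayesian bootstrap for bounded proper losses.

| Proof | Comparator term | Stability term | Bound |
|---|---|---|---|
| Dewasurendra (2026a) | Weights coupled across rounds, be-the-leader, size bias, second use of stability | Dirichlet density ratio, beta variance, Cauchy–Schwarz | $6\sum_i\sqrt{n_i}$ |
| Dewasurendra (2026b) | Count-deletion identity, proved by a divergence calculation on the simplex, boundary estimates, mollification, and a limit between faces | As above | $2m+2\sum_i\sqrt{n_i}$ |
| This paper | $\int(hg)'=0$ | $\int\lvert g'\rvert=2\max g$ | $2\sum_i\sqrt{n_i}$ |

**Adjacent techniques.** Frongillo et al. (2026b) analyze a Laplace-smoothed variant for all proper losses, bounded or not. They start from the count-deletion identity and also reduce stability to one dimension, using a beta variable, the Dirichlet density ratio, and Stein's identity. The description of a proper loss as a supergradient of its Bayes risk is classical (McCarthy, 1956; Savage, 1971). Abernethy et al. (2014) develop the analysis of perturbed leaders through smoothed potentials. Earlier adversarial results for related algorithms include Li and Tewari (2017) on randomly subsampled histories and Lewi et al. (2019) on beta sampling for bit prediction. Our proof invokes none of these results.

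## 3 The Forecaster in Gamma Coordinates

For $c\in\mathbb N_0^K$, let $G^c$ have independent coordinates $G^c_i\sim\mathrm{Gamma}(c_i,1)$, where shape zero means the constant $0$. Thus $\mathbb EG^c=c$. For $c\ne0$, let $\mathsf D_c$ be the law of $G^c/\|G^c\|_1$. This is the Dirichlet law on the face spanned by the observed classes. Let $\mathsf D_0$ be the point mass at an arbitrary initial forecast.

**Algorithm.** In round $t$, use fresh randomness to draw

$$P_t\sim\mathsf D_{c_{t-1}}. \tag{BB}$$

**Theorem 1 (Worst-loss guarantee).** *For all $K$ and $T$, all outcome sequences, and all proper losses in $[-1,1]$, the forecasts (BB) satisfy*

$$\mathrm{Reg}_\ell(T)\le2\sum_{i=1}^K\sqrt{n_i}\le2\sqrt{mT}\le2\sqrt{\min\{K,T\}T}.$$

*Against a nonanticipating adversary, these bounds hold after averaging over the outcome path.*

**Theorem 2 (Smooth transfer; Dewasurendra, 2026a).** *For every outcome sequence and every $\beta$-smooth proper loss in $[-1,1]$,*

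$$\mathrm{Reg}_\ell(T)\le\mathrm{Reg}^{\mathrm{FTL}}_\ell(T)+\frac\beta2\sum_{t=2}^T\frac1t\le\Big(2+\frac{3\beta}2\Big)(1+\log T).$$

**Proposition 3 (Sharp constant).** *When $K=T$, there are a proper loss in $[-1,1]$ and an outcome sequence for which $\sum_i\sqrt{n_i}=T$ and the forecasts (BB) have $\mathrm{Reg}_\ell(T)\ge2T-2$.*

## 4 One-Count Potential Inequality

Fix a proper loss. For $x\in\mathbb R_+^K$ and $c\in\mathbb N_0^K$, define the Bayes risk and its gamma average by

$$H(x)=\min_{p\in\Delta_K}\sum_jx_j\,\ell(p,j),\qquad \Phi(c)=\mathbb E\,H(G^c).$$

For $x\ne0$, properness says that the minimum is attained at $x/\|x\|_1$. Since $H$ is a minimum of linear functions with coefficients in $[-1,1]$, it is concave and $1$-Lipschitz in each coordinate. The loss of the best fixed forecast is $H(c_T)$.

Let $L(c,i)=\mathbb E_{P\sim\mathsf D_c}\ell(P,i)$ be the expected loss when the counts are $c$ and the next outcome is $i$.

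**Lemma 4 (One-count inequality).** *For every $c\in\mathbb N_0^K$ and $i\in[K]$, with $k=c_i$,*

$$L(c,i)-\big[\Phi(c+e_i)-\Phi(c)\big]\le2\big(\sqrt{k+1}-\sqrt k\big). \tag{2}$$

*Proof.* If $k=0$, the update adds a nonnegative variable of mean one to coordinate $i$. Hence $\Phi$ falls by at most $1$, and (2) follows from $L(c,i)\le1$.

Let $k\ge1$. The coordinates other than $i$ have the same law in $G^c$ and $G^{c+e_i}$. Fix their values in a vector $z$ with $z_i=0$, and put $h(s)=H(z+se_i)$. For $s>0$, let $p_s$ be the forecast obtained by normalizing $z+se_i$. The line

$$u\mapsto\sum_jz_j\,\ell(p_s,j)+u\,\ell(p_s,i)$$

lies above $h$ and touches it at $u=s$. Therefore $h'(s)=\ell(p_s,i)$ wherever $h$ is differentiable, which is almost everywhere because $h$ is Lipschitz.

After the update, coordinate $i$ has density $g(s)=s^ke^{-s}/k!$. Before the update, it has density $s^{k-1}e^{-s}/(k-1)!=g(s)+g'(s)$. So, with all integrals over $(0,\infty)$, the left side of (2) is the average over $z$ of

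$$\int h'(g+g')+\int hg'\;=\;\int(hg)'+\int h'g'\;\le\;\int|g'|\;=\;2g(k). \tag{3}$$

Here $\int(hg)'=0$ because $hg$ is locally Lipschitz and vanishes at $0$ and at infinity, as $h$ grows at most linearly. The inequality then uses $|h'|\le1$. The last equality holds because $g$ rises from $0$ to its peak at $s=k$ and then falls to $0$.

Finally, Stirling's inequality $k!\ge\sqrt{2\pi k}\,(k/e)^k$ (Robbins, 1955) and $\sqrt{2\pi}>1+\sqrt2$ give

$$g(k)\le\frac1{\sqrt{2\pi k}}\le\frac1{\sqrt k+\sqrt{k+1}}=\sqrt{k+1}-\sqrt k.\qquad\square$$

## 5 Proof of the Main Theorems

For Theorem 1, sum (2) along any outcome path. The potential telescopes over time, and the square roots telescope within each class. We have $\Phi(0)=0$, and Jensen's inequality gives $\Phi(c_T)\le H(c_T)$. Hence

$$\sum_{t=1}^TL(c_{t-1},y_t)-H(c_T)\le2\sum_i\sqrt{n_i}. \tag{4}$$

Whether the outcomes are fixed or chosen by a nonanticipating adversary, the conditional law of $P_t$ given the past and $y_t$ is $\mathsf D_{c_{t-1}}$. The expectation of the left side of (4) is therefore $\mathrm{Reg}_\ell(T)$. The remaining inequalities follow from Cauchy–Schwarz and $m\le\min\{K,T\}$. This completes the proof of Theorem 1. $\square$

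For Theorem 2, we repeat the argument of Dewasurendra (2026a). When $t\ge2$, the Dirichlet vector $P_t$ has mean $Q_t$ and coordinate variances $Q_{t,i}(1-Q_{t,i})/t$, which sum to at most $1/t$. Averaging (1) gives

$$\mathbb E\,\ell(P_t,y_t)\le\ell(Q_t,y_t)+\frac\beta{2t}.$$

Since $P_1=Q_1$, summation proves the first inequality. The second follows from the follow-the-leader bound in Section S1. $\square$

For Proposition 3, let $\ell(p,i)=1$ if $p_i=0$ and $\ell(p,i)=-1$ otherwise. A truthful forecast has expected loss $-1$, so $\ell$ is proper. Take $y_t=t$. In each round after the first, (BB) gives the outcome probability zero, so its total loss is at least $T-2$. The uniform forecast has total loss $-T$, and every $n_i$ equals $1$. $\square$

## 6 Discussion

Equation (3) shows what becomes of the earlier lemmas in gamma coordinates. The equality $\int(hg)'=0$, averaged over $z$, is the count-deletion identity of Dewasurendra (2026b) for a previously observed class. The integral $\int|g'|$ is twice the total variation between consecutive gamma laws, and it can be read off from the peak of $g$. The geometry of faces never enters, because the frozen vector $z$ may have zero coordinates and a first occurrence needs only the Lipschitz bound.

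The example in Proposition 3 uses classes that appear once. For frequent classes, keeping the estimate $g(k)\le(2\pi k)^{-1/2}$ in Lemma 4 gives a smaller leading constant:

$$\mathrm{Reg}_\ell(T)\le2m+\sqrt{8/\pi}\,\sum_i\sqrt{n_i}.$$

Inequality (4) holds on every path, so it can also replace inequality (S9) of Dewasurendra (2026a). The finite-family and covering bounds proved there then hold with $2$ in place of $6$. We make no claim about the expected supremum of realized regret over all bounded proper losses.

## S1 Follow-the-Leader for Smooth Losses

Logarithmic regret for follow-the-leader is known (Luo et al., 2024; Frongillo et al., 2026a; Dewasurendra, 2026b). We include a proof to make Theorem 2 self-contained. Theorem 1 does not use it.

Fix a round $t$, and set $i=y_t$ and $a=1/t$. Then $Q_{t+1}=(1-a)Q_t+ae_i$. Apply (1) with $q=Q_{t+1}$ to the points $Q_t$ and $e_i$, and average with weights $1-a$ and $a$. The gradient terms cancel, leaving

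$$(1-a)\ell(Q_t,i)+a\,\ell(e_i,i)\le\ell(Q_{t+1},i)+\frac\beta2\,a(1-a)\|Q_t-e_i\|_2^2.$$

Since $|\ell|\le1$ and $\|Q_t-e_i\|_2^2\le2$, this implies

$$\ell(Q_t,i)\le\ell(Q_{t+1},i)+\frac{2+\beta}t.$$

Properness gives

$$H(c_t)=\sum_jc_{t,j}\,\ell(Q_{t+1},j)\ge H(c_{t-1})+\ell(Q_{t+1},i).$$

Combining the last two displays and summing over $t$ yields

$$\mathrm{Reg}^{\mathrm{FTL}}_\ell(T)\le(2+\beta)\sum_{t=1}^T\frac1t\le(2+\beta)(1+\log T).\qquad\square$$
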